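# An elementary proof of neural approximation rates for smooth discounted stochastic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Discounted cost; Sigmoidal networks; Uniform approximation; Randomized rounding

**Abstract.** A short proof is given that sigmoidal networks approximate the optimal stationary control function of a discounted infinite-horizon stochastic control problem at a rate whose exponent does not depend on the state dimension. The hypotheses are compact convex state and control sets, sufficiently smooth data, nondegenerate noise, strong convexity in the control, and interior optimal controls. With $n$ units per control component, the uniform error is $O(n^{-1/2})$ and the loss in performance is $O(n^{-1})$. The constants depend on the problem, and thereby possibly on its dimension. The network is obtained by randomly rounding each term of a Fourier series. No neural approximation theorem, Vapnik–Chervonenkis (VC) theory, or chaining is used.

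## 1. Introduction

In a discounted infinite-horizon stochastic control problem, one looks for a rule that maps the current state to a control and minimizes the expected sum of discounted costs. Such a rule is rarely available explicitly, and tabulating it is impractical when there are many state variables. Gnecco and Sanguineti (2018) showed that, for a class of smooth problems, sigmoidal networks mitigate this difficulty. They prove that the optimal control function is smooth, relate its approximation error to the loss in performance, and then apply an approximation bound quoted from the literature.

Our aim is to prove the whole result by elementary means, including that last bound. We round each Fourier term of the optimal control function to a grid with mesh of order $1/n$ and an independent random offset. Every jump of a rounded term is one network unit. The rounding errors are independent and centered, and their total variance is $O(1/(n\log n))$. This is small enough for a plain union bound to give the uniform rate $n^{-1/2}$.

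Under Assumption 3.1, the paper provides:

(a) smoothness of the optimal control function (Theorem 3.1);

(b) a two-sided quadratic relation between approximation error and loss (Theorem 3.2);

(c) the approximation rates and parameter counts (Theorems 5.2 and 5.3).

The simplification lies mainly in the rounding argument behind (c), which is Theorem 5.1.

Only the abstract, the introduction, and part of Section 2 of Gnecco and Sanguineti (2018) were available for this work. We take as their main theorem the result announced there as Theorems 5.2 and 5.3. Our hypotheses and statements are reconstructed from that description. We could not compare them with the original item by item, nor compare the constants.

Turning to earlier work, the standard uniform $n^{-1/2}$ bound is due to Barron (1992); see also Yukich et al. (1995). Its usual proof represents the target as an average of half-space indicators and samples from that average. A union bound then loses a factor $\sqrt{\log n}$, which is avoided by using the VC dimension of half-spaces and chaining. A further step is needed to pass from indicators to general sigmoids, and Caragea et al. (2023) point to an apparent gap in that step of the original proof. Our argument needs neither the integral representation nor empirical process theory, and it treats every bounded sigmoid. Sharper rates for threshold and rectified units follow from discrepancy theory (Ma et al., 2022; Siegel, 2023). Related finite-horizon control results are in Gaggero et al. (2014) and He et al. (2026).

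Several ingredients are borrowed. Staircase approximation of cosines and the passage from smoothness to Fourier decay appear in Barron (1993). Fourier series were used for dimension-independent bounds by Mhaskar and Micchelli (1994). Makovoz (1998) and Klusowski and Barron (2018) reduce variance by stratified sampling, which is the closest precedent we know for our argument. Rounding with a random offset is classical dithering (Roberts, 1962), and its trade-off between variance and sparsity is used by Alistarh et al. (2017). Item (a) follows the idea of Blume et al. (1982) that noise smooths the cost-to-go function. Item (b) rests on the performance-difference identity (Kakade and Langford, 2002).

Section 2 states the problem, Section 3 treats smoothness and loss, and Section 4 gives an example. Section 5 contains the approximation results, which Section 6 discusses. The proofs are in Appendix A, and Appendix B gives sufficient conditions for convexity.

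## 2. The discounted stochastic optimal control problem

Consider the system
$$x_{t+1}=f(x_t,u_t,\xi_t),\qquad t=0,1,\dots,$$
where $x_t\in X\subset\mathbb R^d$, $u_t\in U\subset\mathbb R^m$, and the $\xi_t\in\Xi\subseteq\mathbb R^r$ are independent and identically distributed. Throughout, $X$ and $U$ are compact and convex with nonempty interiors, $f:X\times U\times\Xi\to X$ is continuous, the stage cost $h$ is bounded and continuous, and $\beta\in(0,1)$.

A control function is a Borel map $g:X\to U$. Its cost is
$$J^g(x):=\mathbb E\Big\{\sum_{t\ge0}\beta^t h(x_t,g(x_t),\xi_t)\ \Big|\ x_0=x\Big\}.$$

**Problem SOCP$_\infty$.** Find $g^\circ$ whose cost equals $J^\circ(x):=\inf_gJ^g(x)$ for all $x\in X$.

Put
$$\bar h(x,u):=\mathbb E\,h(x,u,\xi),\qquad PW(x,u):=\mathbb E\,W(f(x,u,\xi)),\qquad Q:=\bar h+\beta PJ^\circ .$$
We use the basic theorem of discounted dynamic programming (Hernández-Lerma and Lasserre, 1996). The operator $TW(x):=\min_{u\in U}(\bar h+\beta PW)(x,u)$ is a contraction of $C(X)$ with fixed point $J^\circ$, and a control function that minimizes $Q(x,\cdot)$ for every $x$ is optimal.

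For a compact convex set $K$ with nonempty interior, $C^l(K)$ consists of the functions whose derivatives up to order $l$ exist in the interior and extend continuously to $K$. These are exactly the restrictions of $C^l$ functions on the whole space (Whitney, 1934). The Euclidean norm is denoted by $|\cdot|$.

## 3. Smoothness of the optimal control function and loss in performance

**Assumption 3.1.** Let $s:=\lfloor d/2\rfloor+2$.

(i) $\bar h\in C^{s+1}(X\times U)$.

(ii) At least one of the following holds.

- (a) The next state has a density $p(y\mid x,u)$ which, together with its derivatives in $(x,u)$ up to order $s+1$, is continuous on $X\times X\times U$.
- (b) $\Xi$ is compact and convex with nonempty interior, $\xi$ has a density $\rho\in C^1(\Xi)$, $f$ is of class $C^{s+1}$, and the Jacobian $f_\xi$ has rank $d$ everywhere.

(iii) For some $\alpha>0$ and every $x\in X$, the function $Q(x,u)-\frac\alpha2|u|^2$ is convex in $u$.

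(iv) For every $x\in X$, the minimizer $g^\circ(x)$ of $Q(x,\cdot)$ is interior to $U$.

In (ii)(b), the density need not vanish on the boundary of $\Xi$. Item (iii) follows from the usual convexity conditions on $f$ and $h$ (Appendix B).

**Theorem 3.1.** *Under Assumption 3.1, $Q$ and $J^\circ$ are of class $C^{s+1}$, and $g^\circ$ is of class $C^s$.*

Let $L$ be the maximum over $X\times U$ of the operator norm of the Hessian $Q_{uu}$.

**Theorem 3.2.** *Under Assumption 3.1, for every control function $g$ and every $x\in X$,*
$$\frac\alpha2\,|g(x)-g^\circ(x)|^2\ \le\ J^g(x)-J^\circ(x)\ \le\ \frac{L}{2(1-\beta)}\,\sup_X|g-g^\circ|^2. \tag{1}$$

## 4. An example

Let $X=\Xi=[-1,1]^d$ and $U=[-1,1]^m$, and let $\xi$ be uniformly distributed. Take
$$f=\tfrac13(A_1x+A_2u+\xi),\qquad h=\log\sum_{i=1}^de^{x_i}+|u|^2,$$
where the absolute row sums of the matrices $A_1,A_2$ are at most $1$. Items (i) and (ii)(b) are immediate, and Appendix B gives (iii) with $\alpha=2$.

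To check (iv), measure Lipschitz constants in the maximum norm. The first term of $h$ is $1$-Lipschitz, so $T$ preserves the closed set of $\frac32$-Lipschitz functions. Hence $J^\circ$ belongs to that set, and $\beta PJ^\circ$ is $\frac12$-Lipschitz in $u$. If $|u_j|=1$, replacing $u_j$ by $0$ lowers $Q$ by at least $\frac12$, so the minimizer is interior. Thus Assumption 3.1 holds for all $d$, $m$, and $\beta$.

## 5. Approximation by sigmoidal networks

A sigmoid is a bounded Borel function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Fix one, and set $M:=1+\sup|\sigma|\ge2$. Let $\mathcal N_n$ be the set of functions
$$c_0+\sum_{i=1}^{n-1}c_i\,\sigma(w_i\cdot x+b_i).$$
The constant $c_0$ can be produced by one unit with zero inner weights. These are therefore networks with $n$ units and at most $n(d+2)$ parameters.

**Theorem 5.1.** *Let*
$$\phi(x)=a_0+\sum_{k\in\mathbb Z^d\setminus\{0\}}a_k\cos(k\cdot x+\gamma_k),\qquad B_\phi:=\sum_{k\ne0}|k|_1a_k<\infty, \tag{2}$$
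*where $a_k\ge0$ for $k\neq0$. For every $n\ge1$ there is $\phi_n\in\mathcal N_n$ such that*
$$\sup_{[-\pi,\pi]^d}|\phi-\phi_n|\le\frac{40\,M\,d\,B_\phi}{\sqrt n}.$$

Affine changes of the state coordinates preserve Assumption 3.1 and $\mathcal N_n$, so we suppose that $X\subset(-\pi,\pi)^d$. Call $B>0$ a *spectral bound* for $g^\circ$ if its components agree on $X$ with series $\phi^1,\dots,\phi^m$ of the form (2) satisfying $\sum_jB_{\phi^j}^2\le B^2$. Fix a ball of center $u_*$ and radius $R>0$ contained in $U$, and put $\kappa:=\operatorname{diam}(U)/R$.

**Theorem 5.2 (main theorem).** *Under Assumption 3.1, $g^\circ$ has a finite spectral bound. Let $B$ be any such bound, and put $C:=40\,\kappa MdB$. For every $n\ge1$ there is a control function $\tilde g_n:X\to U$, with components in $\mathcal N_n$, such that*
$$\sup_X|\tilde g_n-g^\circ|\le\frac C{\sqrt n},\qquad 0\le J^{\tilde g_n}(x)-J^\circ(x)\le\frac{LC^2}{2(1-\beta)\,n}\quad(x\in X). \tag{3}$$

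If $\sigma$ is continuous, so is $\tilde g_n$. It is then admissible also in the model of Gnecco and Sanguineti (2018), which requires continuous control functions. Solving (3) for $n$ gives the parameter counts.

**Theorem 5.3.** *Under Assumption 3.1, let $\varepsilon>0$. Uniform error at most $\varepsilon$ in the control function, and loss at most $\varepsilon$ from every initial state, can be achieved with at most*
$$m(d+2)\Big\lceil\frac{C^2}{\varepsilon^2}\Big\rceil\qquad\text{and}\qquad m(d+2)\Big\lceil\frac{LC^2}{2(1-\beta)\varepsilon}\Big\rceil$$
*parameters, respectively. Both numbers are polynomially bounded in $d$ and $1/\varepsilon$ for every family of such problems in which $m,\kappa,B,L$, and $(1-\beta)^{-1}$ are polynomially bounded in $d$.*

## 6. Discussion

The exponents in (3) do not depend on $d$. Assumption 3.1 makes $B$ and $L$ finite for each problem, but we claim no bound on their growth with $d$. This is why the last sentence of Theorem 5.3 is conditional.

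The quantity $B_\phi$ is the Fourier-series counterpart of Barron's norm. Chaining gives bounds with a factor $\sqrt d$ in front of that norm (Caragea et al., 2023), whereas Theorem 5.1 has a factor $d$ in front of $B_\phi$. Finally, the construction starts from the Fourier coefficients of $g^\circ$, so it proves existence and does not provide a training method.

## Appendix A. Proofs

### Proof of Theorem 3.1

We first show that taking the expectation gains one derivative:
$$W\in C^l(X),\quad 0\le l\le s\quad\Longrightarrow\quad PW\in C^{l+1}(X\times U). \tag{4}$$
Under (ii)(a), it suffices to differentiate $\int_X W(y)p(y\mid x,u)\,dy$ under the integral sign.

Under (ii)(b), we show more generally that
$$I[W,\psi]:=\int_\Xi W(f)\,\psi\,\rho\,d\xi$$
is in $C^{l+1}(X\times U)$ whenever $W\in C^l(X)$ and $\psi\in C^{l+1}(X\times U\times\Xi)$. Let $\partial$ denote the derivative in one coordinate of $(x,u)$. For $W\in C^1$,
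$$\partial I[W,\psi]=I[W,\partial\psi]+\sum_{i=1}^d I[\partial_iW,\psi\,\partial f_i]. \tag{5}$$
This reduces the case $l\ge1$ to the case $l-1$.

For $l=0$, consider the $C^1$ vector field $v:=\psi\rho\,f_\xi^\top(f_\xi f_\xi^\top)^{-1}\partial f$. When $W\in C^1$, the sum in (5) equals
$$\int_\Xi\nabla_\xi(W\circ f)\cdot v\,d\xi=\int_{\partial\Xi}W(f)\,v\cdot\nu\,dS-\int_\Xi W(f)\operatorname{div}_\xi v\,d\xi,$$
where $\nu$ is the outer normal. Thus the $C^1$ norm of $I[W,\psi]$ is at most a constant times $\sup|W|$. Uniform approximation of a continuous $W$ by polynomials settles the case $l=0$, and (4) follows.

The function $g^\circ$ is continuous, being the unique minimizer of a continuous function over a compact set. Suppose that $J^\circ\in C^l$ for some $l\le s$, as is true for $l=0$. Then $Q\in C^{l+1}$ by (4). If $l\ge1$, the implicit function theorem applies to $Q_u(x,g^\circ(x))=0$, because $Q_{uu}\succeq\alpha I$. Hence $g^\circ\in C^l$ in all cases. Moreover,
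$$Q(x',g^\circ(x'))-Q(x,g^\circ(x'))\le J^\circ(x')-J^\circ(x)\le Q(x',g^\circ(x))-Q(x,g^\circ(x)).$$
Letting $x'\to x$ gives the envelope formula $\nabla J^\circ(x)=Q_x(x,g^\circ(x))$, so $J^\circ\in C^{l+1}$. Induction up to $l=s$ completes the proof. ∎

### Proof of Theorem 3.2

Put $e:=J^g-J^\circ\ge0$ and $\Delta(x):=Q(x,g(x))-Q(x,g^\circ(x))$. Conditioning on the first transition gives
$$e(x)=\Delta(x)+\beta\,Pe(x,g(x)).$$
Hence $\Delta\le e\le\sup\Delta/(1-\beta)$. Since $Q_u(x,g^\circ(x))=0$, Taylor's formula gives $\frac\alpha2|g-g^\circ|^2\le\Delta\le\frac L2|g-g^\circ|^2$. ∎

### Proof of Theorem 5.1

The case $B_\phi=0$ is trivial, so we scale to $B_\phi=1$. For $n=1$, the constant $a_0$ suffices. Let $n\ge2$. At the cost of an error $1/n$, keep only finitely many terms $\phi_k(x):=a_k\cos(k\cdot x+\gamma_k)$, all with $a_k>0$. From now on, $\phi$ denotes the truncated series.

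Let $\delta:=8/n$, and let the $\theta_k$ be independent and uniform on $[0,1]$. Define
$$q_k(v):=\delta\lfloor v/\delta+\theta_k\rfloor,\qquad F(x):=a_0+\sum_kq_k(\phi_k(x)).$$
Each $q_k$ is nondecreasing. If $v/\delta$ has fractional part $p$, then $q_k$ rounds $v$ up with probability $p$ and down otherwise. Therefore
$$\mathbb E\,q_k(v)=v,\qquad|q_k(v)-v|\le\delta,\qquad\operatorname{Var}q_k(v)=\delta^2p(1-p)\le\delta\min(\delta,|v|). \tag{6}$$

*Step 1: $F$ has few jumps.* On $[-\pi,\pi]^d$, the variable $t=k\cdot x$ runs through $|k|_1$ periods of the cosine. The function $q_k$ has on average $2a_k/\delta$ jump points in $[-a_k,a_k]$. Almost surely, each is crossed twice per period, and none is a value taken at an extremum or an endpoint. Hence, on the cube,
$$F(x)=c_0+\sum_{i=1}^N\pm\,\delta\,H_i(k_i\cdot x-t_i),\qquad \mathbb EN=\frac4\delta\sum_k|k|_1a_k\le\frac n2, \tag{7}$$
where each $H_i$ is the indicator of $(0,\infty)$ or of $[0,\infty)$. By Markov's inequality, $N\le n-1$ with probability at least $1/2$.

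*Step 2: $F$ is close to $\phi$.* For any $K>0$, at most $(3K)^d$ nonzero frequencies satisfy $|k|_\infty<K$, and the other amplitudes sum to at most $1/K$. Choosing $3K=n^{1/(d+1)}$ gives
$$V:=\delta\sum_k\min(\delta,a_k)\le\delta\Big(\delta(3K)^d+\frac1K\Big)=\frac{88}{n}\,n^{-1/(d+1)}\le\frac{88\,d}{n\log n}. \tag{8}$$
The last inequality uses $n^{-1/(d+1)}\log n\le(d+1)/e\le d$.

Divide the cube into $n^d$ closed cubes $D$ of side $2\pi/n$. Let $v_k^+$ and $v_k^-$ be the maximum and minimum of $\phi_k$ on $D$, and put
$$S_D^\pm:=\sum_k\big(q_k(v_k^\pm)-v_k^\pm\big).$$
Since $\sum_k(v_k^+-v_k^-)\le2\pi/n$ and each $q_k$ is monotone,
$$S_D^--\frac{2\pi}n\le F(x)-\phi(x)\le S_D^++\frac{2\pi}n\qquad(x\in D).$$

Take $\tau:=\sqrt n\log n/8\le1/\delta$. By independence, (6), (8), and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, both $\mathbb E\,e^{\tau S_D^+}$ and $\mathbb E\,e^{-\tau S_D^-}$ are at most $e^{\tau^2V}\le n^{2d}$. So each of the events
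$$S_D^+>48d/\sqrt n,\qquad S_D^-<-48d/\sqrt n$$
has probability at most $n^{2d}n^{-6d}=n^{-4d}$. There are $2n^d$ such events, and $2n^{-3d}\le1/4$. With probability at least $3/4$, therefore,
$$\sup|F-\phi|\le\frac{48d}{\sqrt n}+\frac{2\pi}n. \tag{9}$$

*Step 3: the jumps can be replaced by sigmoids.* Almost surely, no point lies on more than $d$ of the hyperplanes $k_i\cdot x=t_i$. Indeed, the hyperplanes arising from one frequency are disjoint. If $x$ lies on hyperplanes arising from $d+1$ distinct frequencies $k$, then $\theta_k\in\mathbb Z-\phi_k(x)/\delta$ for each of them. This confines the $d+1$ offsets to countably many smooth images of $\mathbb R^d$ in $\mathbb R^{d+1}$, which form a null set.

Fix offsets for which this property, (7), $N\le n-1$, and (9) all hold. By compactness, there is $\eta>0$ such that each point of the cube satisfies $|k_i\cdot x-t_i|\le\eta$ for at most $d$ indices $i$. Choose $\lambda>0$ so large that $|\sigma(\lambda t)-H_i(t)|\le1/n$ for $|t|>\eta$. For the remaining $t$, this difference is at most $M$. Replacing each $H_i(t)$ in (7) by $\sigma(\lambda t)$ gives $\phi_n\in\mathcal N_n$ with $\sup|\phi_n-F|\le\delta(dM+1)$.

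Including the truncation, the total error is at most
$$\frac{48d}{\sqrt n}+\frac{1+2\pi+8(dM+1)}n\le\frac{(64+8M)\,d}{\sqrt n}\le\frac{40Md}{\sqrt n}.\qquad∎$$

### Proof of Theorem 5.2

By Theorem 3.1, each component of $g^\circ$ extends to a real $C^s$ function on $\mathbb R^d$. Multiply it by a smooth cutoff that equals $1$ on $X$ and is supported in $(-\pi,\pi)^d$, and continue the product periodically. Its Fourier coefficients $z_k$ satisfy
$$\sum_{k\ne0}|k|_1|z_k|\le\Big(\sum_{k\ne0}|k|_1^{2-2s}\Big)^{1/2}\Big(\sum_{k\ne0}|k|_1^{2s}|z_k|^2\Big)^{1/2}<\infty,$$
by Parseval's identity and because $2s-2>d$. Taking real parts gives (2) with $a_k=|z_k|$ for $k\neq0$. Thus a finite spectral bound exists.

Put $\epsilon:=40MdB/\sqrt n$. Applied to each component, Theorem 5.1 gives a map $G$ with components in $\mathcal N_n$ and $\sup_X|G-g^\circ|\le\epsilon$. Then $y:=u_*+R(G-g^\circ)/\epsilon$ takes values in $U$. Define
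$$\tilde g_n:=\frac{RG+\epsilon u_*}{R+\epsilon}=\frac{Rg^\circ+\epsilon y}{R+\epsilon}.$$
The first expression shows that the components of $\tilde g_n$ lie in $\mathcal N_n$. The second shows that $\tilde g_n$ takes values in $U$ and that
$$|\tilde g_n-g^\circ|\le\frac{\epsilon\operatorname{diam}(U)}R=\frac C{\sqrt n}.$$
The bound on the loss now follows from (1). ∎

## Appendix B. Sufficient conditions for Assumption 3.1(iii)

Suppose that $\bar h$ is convex in $(x,u)$ and that $\bar h-\frac\alpha2|u|^2$ is convex in $u$. Suppose also that one of the following holds:

1. $f$ is affine in $(x,u)$.
2. The components of $f$ are convex in $(x,u)$, and both $f$ and $\bar h$ are componentwise nondecreasing in $x$.

Let $\mathcal C$ be the closed set of continuous convex functions on $X$, required in case 2 to be nondecreasing as well. For $W\in\mathcal C$, the function $PW$ is convex in $(x,u)$, and in case 2 it is nondecreasing in $x$. Minimization over $U$ preserves these properties, so $T\mathcal C\subseteq\mathcal C$ and $J^\circ\in\mathcal C$. Hence $PJ^\circ$ is convex, which gives (iii). The mirror case, with $f$ concave and nondecreasing and $\bar h$ nonincreasing, follows by the substitution $x\mapsto-x$.
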